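# An asymptotically exact Lipschitz threshold for piecewise-affine neural network controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rectified linear unit (ReLU) network that replaces a linear model predictive control (MPC) law can be certified from two numbers: the worst-case approximation error and the Lipschitz constant of that error. We ask how large the Lipschitz constant may be in the ∞-norm. We associate with the unconstrained closed loop a gain $\Lambda$, the growth rate of an optimal transport operator acting on metrics on the time axis, and we approximate it by linear programs with an explicit error bound. A Lipschitz constant below $1/\Lambda$ gives exponential convergence of every trajectory that stays where the MPC law is linear. This threshold is asymptotically exact in two regimes: static networks controlling a growing ring of identical subsystems, and networks reading a growing window of past states of any fixed plant. In both limits, any larger constant allows an attracting limit cycle, however small the worst-case error. For a fixed plant under a static network we prove sufficiency only. The condition is never more restrictive than the $\ell_1$ small-gain condition, and for single-input plants with $n$ states the largest possible improvement is a factor of order $n$.

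## I. Introduction

Model predictive control (MPC) of a constrained linear system with quadratic cost defines a continuous piecewise-affine (PWA) feedback law [2]. This law can be expensive both to evaluate and to store, so it is often replaced by a neural network with rectified linear units (ReLUs) [3]. The replacement does not automatically inherit the stability of the original controller.

Fabiani and Goulart [1] certify such a network by solving two mixed-integer linear programs (MILPs). The first returns the worst-case approximation error. If this is small enough, the state is driven into a region where the MPC law is linear. The second returns the Lipschitz constant of the error on that region, and convergence follows if this is below a threshold $\vartheta$. Both quantities are computed exactly in the 1-norm or the ∞-norm.

The stability proof in [1] uses the Lipschitz constant $L$ only through the pointwise bound $\|e(x)\|\le L\|x\|$ on the error $e$. The second MILP establishes more: the network makes similar errors whenever the state takes similar values. We ask what this additional information is worth. In other words, what is the right threshold for the second MILP?

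### A. Related works

Pointwise error bounds also underlie the recent analysis of ReLU approximations of MPC in [4]. The $\ell_1$ small-gain theorem is applied to network controllers in [5]. The methods in [6], [7] analyze the weights of one particular network, and so address a different problem from finding a threshold valid for all networks.

In robust control, the $\ell_1$ small-gain condition is necessary and sufficient for stability against time-varying perturbations of bounded peak gain [8], [9]. It remains necessary for nonlinear time-invariant perturbations when only their non-incremental gain is bounded [10]. We are not aware of an exact condition for perturbations that are both time-invariant and Lipschitz in the ∞-norm.

Time invariance is exploited by the O'Shea–Zames–Falb multipliers for slope-restricted nonlinearities [11]. Destabilizing nonlinearities are built from periodic signals in [12]. The work closest to ours is by Kharitenko and Scherer [13], who prove that the multiplier test is exact if the plant may be replaced by arbitrarily many copies of itself. Without copies it is not exact [14]. We borrow the use of copies and the interpolation of periodic signals from these works. Their quadratic duality does not apply to the ∞-norm.

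We use optimal transport in its place. Transport operators on metrics are familiar for Markov chains [15], [16], and taking maxima of scaled iterates is standard in nonlinear Perron–Frobenius theory [17]. The main new step is to turn growth of the iterates into a single periodic signal whose increments are amplified at every lag.

### B. Summary of contributions

- We define a gain $\Lambda$ of the unconstrained loop. If the ∞-norm Lipschitz constant of the error is below $1/\Lambda$, trajectories that remain in the unconstrained region converge exponentially.
- We prove that $1/\Lambda$ is the limit of the exact threshold for static networks on growing rings, and for networks with growing memory on any fixed plant.
- We approximate $\Lambda$ from above by linear programs (LPs), with an explicit rate.
- For single-input plants, we show that the largest improvement over the $\ell_1$ condition is of order $n$. When one state has strictly the largest $\ell_1$ gain, we also determine exactly when there is no improvement.

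### C. Paper organization

We formulate the problem in §II and state the stability results in §III. After some background in §IV, we compute $\Lambda$ and construct the periodic signal in §V. Section VI compares thresholds, §VII discusses their use, and §VIII solves an example exactly.

### Notation

The symbol $\|\cdot\|$ denotes the ∞-norm and its induced matrix norm, and $\mathcal L(e,\mathcal S)$ is the corresponding Lipschitz constant of $e$ on $\mathcal S$. An *impulse response* is an absolutely summable sequence of matrices $G=(G_j)_{j\ge1}$, with entries $g^{ic}_j$ and $G_j=0$ for $j\le0$. It acts on bounded signals on $\mathbb Z$. We write

$$(Gw)(k)=\sum_jG_jw(k-j),\qquad \hat G(z)=\sum_jG_jz^{-j},\qquad \|G\|_1=\max_i\sum_{c,j}|g^{ic}_j|.$$

The truncation of $G$ to $j\le J$ is $G^J$, and $\tau_J=\|G-G^J\|_1$.

## II. A threshold problem

Consider the plant $x^+=Ax+Bu$, with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $B\ne0$. Let $u_{\rm MPC}:\mathcal X\to\mathcal U$ be an MPC law, where $\mathcal X$ is its feasible set.

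**Standing Assumption II.1.** The sets $\mathcal X$ and $\mathcal U$ are polytopes with the origin in their interiors, and $u_{\rm MPC}$ is continuous and PWA. On a closed neighbourhood $\mathcal X_\infty\subseteq\mathcal X$ of the origin, $u_{\rm MPC}(x)=\bar Kx$, and $\bar A=A+B\bar K$ is Schur stable. □

A network with memory $h\ge0$ reads $\xi(k)=\mathrm{col}(x(k),\dots,x(k-h))$. The static networks of [1] have $h=0$. The error is $e(\xi(k))=u_{\rm NN}(\xi(k))-u_{\rm MPC}(x(k))$. While $x(k)\in\mathcal X_\infty$, the closed loop is

$$x(k+1)=\bar Ax(k)+Bw(k),\qquad w(k)=e(\xi(k)). \tag{1}$$

Its impulse response is $G_j=\bar A^{j-1}B$.

**Definition II.2 (Exact threshold).** The number $\vartheta_h^\star$ is the supremum of all $L$ with the following property. For every ReLU network with memory $h$, $e(0)=0$ and $\mathcal L(e,\mathcal X_\infty^{h+1})\le L$, every trajectory that stays in $\mathcal X_\infty$ converges to the origin. □

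Motivated by the coupled masses in [1], we also consider plants made of many identical parts. Let $\Pi_N$ be the cyclic shift on $N$ sites.

**Definition II.3 (Ring family).** A ring family is a sequence of loops satisfying Standing Assumption II.1 with

$$\bar A_N=\sum_{s\in\mathbb Z}\Pi_N^s\otimes\bar A_{[s]},\qquad B_N=\sum_{s\in\mathbb Z}\Pi_N^s\otimes B_{[s]}.$$

The blocks are independent of $N$ and decay exponentially in $|s|$, and $\bar A(\phi)=\sum_s\bar A_{[s]}\exp(\mathrm is\phi)$ is Schur stable for every real $\phi$. □

Uncoupled copies of any loop form a ring family. So do rings with finite-range coupling under the linear quadratic regulator (LQR), provided every spatial mode is stabilizable and all sites have the same positive definite weights. The Riccati solution is then analytic in $\phi$; compare [18].

Our answer is expressed in terms of signal increments. For a bounded signal $w$, put

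$$\omega_w(d)=\sup_k\|w(k+d)-w(k)\|.$$

A *profile* is a bounded, even, subadditive function $\rho:\mathbb Z\to\mathbb R_{\ge0}$ with $\rho(0)=0$. Equivalently, $\rho(k-l)$ is a bounded shift-invariant pseudometric on time. Every $\omega_w$ is a profile, as is any bounded supremum of profiles. Let $\mathcal W(\rho)=\{w:\omega_w\le\rho\}$.

**Definition II.4 (Transport gain).** For an impulse response $G$, define the profile

$$(\mathcal T\rho)(d)=\sup_{w\in\mathcal W(\rho)}\omega_{Gw}(d)=\sup_{w\in\mathcal W(\rho)}\|(Gw)(d)-(Gw)(0)\|.$$

Let $\rho_0$ be the profile equal to $1$ at every $d\ne0$, and set $\rho_r=\mathcal T^r\rho_0$ and $\gamma_r=\sup_d\rho_r(d)$. The *transport gain* is

$$\Lambda(G)=\inf_{r\ge1}\gamma_r^{1/r}.\qquad\square$$

## III. Stability analysis through the transport gain

The proofs for this section are in the Appendix. We begin with sufficiency. A trained network need not satisfy $e(0)=0$, so we do not assume it.

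**Theorem III.1.** *Let $h\ge0$, let $\mathcal S\subseteq\mathcal X_\infty$ be closed and contain the origin, and suppose that $\mathcal L(e,\mathcal S^{h+1})\le L<1/\Lambda(G)$. All trajectories with $x(k)\in\mathcal S$ for every $k\ge-h$ converge to the same equilibrium $x^*$, and*

$$\|x(k)-x^*\|\le C\beta^k\max_{-h\le l\le0}\|x(l)-x^*\|,\qquad \|x^*\|\le\frac{\|\hat G(1)\|\,\|e(0)\|}{1-L\|\hat G(1)\|}.$$

*The constants $C$ and $\beta<1$ depend only on $\bar A,B,L,h$.* □

For the converse we use a strong form of failure, which neither the worst-case error nor the behaviour near the origin can reveal.

**Definition III.2.** A number $L$ *admits limit cycles* if, for every $\epsilon>0$, there is a ReLU network such that:

1. $\mathcal L(e,\mathcal X^{h+1})\le L$, and $\|e\|\le\epsilon$ and $u_{\rm NN}\in\mathcal U$ on $\mathcal X^{h+1}$;
2. $e$ vanishes near the origin and outside the ball of radius $\epsilon$;
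3. the closed loop has a nonconstant, locally exponentially stable periodic orbit in $\mathcal X_\infty$. □

**Theorem III.3.**

*(i) Fix a plant. Every $L>1/\Lambda(G)$ admits limit cycles for all sufficiently large $h$. Consequently,*

$$\vartheta_h^\star\ge\frac1{\Lambda(G)}\quad\text{for all }h,\qquad\lim_{h\to\infty}\vartheta_h^\star=\frac1{\Lambda(G)}.$$

*(ii) The transport gains $\Lambda_N$ of a ring family converge to some $\Lambda_\infty>0$. Every $L>1/\Lambda_\infty$ admits limit cycles with static networks for all sufficiently large $N$. Consequently, the static thresholds satisfy*

$$\vartheta_0^\star(N)\ge\frac1{\Lambda_N}\quad\text{for all }N,\qquad\lim_{N\to\infty}\vartheta_0^\star(N)=\frac1{\Lambda_\infty}.\qquad\square$$

## IV. Mathematical background

In this section and the next, $G$ is any nonzero impulse response with $n$ rows and $m$ columns. We write $\mathcal T_J$ for the operator associated with $G^J$.

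### A. Lipschitz signals and optimal transport

The first lemma is McShane's extension formula [19], with an additive error.

**Lemma IV.1.** *Let $\rho$ be a profile and $a\ge0$. Suppose that $\|w(k)-w(l)\|\le\rho(k-l)+a$ on a nonempty set $I\subseteq\mathbb Z$. Then some $\tilde w\in\mathcal W(\rho)$ satisfies $\|\tilde w-w\|\le a$ on $I$. If $I$ and $w$ are $P$-periodic, so is $\tilde w$.* □

*Proof.* Set $\tilde w_c(k)=\inf_{l\in I}\{w_c(l)+\rho(k-l)\}$. Subadditivity gives $\tilde w\in\mathcal W(\rho)$, and $w_c-a\le\tilde w_c\le w_c$ on $I$. The formula preserves periodicity. ∎

If $\rho\le1$, subtracting a constant from $w\in\mathcal W(\rho)$ makes $\sup_k\|w(k)\|\le1/2$ without changing the increments of $Gw$. We call such signals *centred*. They form a shift-invariant set that is compact under pointwise convergence. In particular, $(\mathcal T_J\rho)(d)$ is attained by a centred signal.

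Suppose that $G=G^J$. The constraints defining $\mathcal W(\rho)$ act separately on each input channel and are invariant under a change of sign. Lemma IV.1 therefore gives

$$(\mathcal T\rho)(d)=\max_i\sum_{c=1}^m\ \max_y\Big\{\sum_t\big(g^{ic}_{d-t}-g^{ic}_{-t}\big)y_t\ :\ y_t-y_s\le\rho(t-s)\Big\}, \tag{2}$$

where $s,t$ range over the integers in $[-J,-1]\cup[d-J,d-1]$. By LP duality, each inner maximum is the least cost of transporting the positive part of the coefficient vector onto its negative part, at unit cost $\rho(t-s)$.

### B. Elementary bounds

The operator $\mathcal T$ is monotone and positively homogeneous. Convolution commutes with shifts, so

$$\omega_{Gw}\le\|G\|_1\omega_w,\qquad|\omega_{Gw}-\omega_{G'w}|\le\|G-G'\|_1\omega_w. \tag{3}$$

In particular, $\mathcal T\rho\le\|G\|_1\rho$ and $|\mathcal T\rho-\mathcal T_J\rho|\le\tau_J\rho$.

**Lemma IV.2.** *If $\mathcal T\sigma\ge\mu\sigma$ for a nonzero profile $\sigma$, then $\Lambda(G)\ge\mu$. Moreover,*

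$$0<\max_{|z|=1}\|\hat G(z)\|\le\Lambda(G)\le\gamma_r^{1/r}\le\|G\|_1.\qquad\square \tag{4}$$

*Proof.* For $\mu>0$, monotonicity gives $\mu^r\sigma\le\mathcal T^r\sigma\le(\sup\sigma)\rho_r$. Hence $\gamma_r\ge\mu^r$.

For $|z|=1$ and $z\ne1$, take $\sigma(d)=|z^d-1|$. The signals $\mathrm{Re}(az^k)$, with $a\in\mathbb C^m$ and $\|a\|\le1$, belong to $\mathcal W(\sigma)$. They show that $\mathcal T\sigma\ge\|\hat G(z)\|\sigma$. Continuity covers $z=1$, and the last inequality in (4) follows from (3). ∎

## V. Transport gain computation by linear programming

We first show that growth of $\gamma_r$ yields a profile that $\mathcal T$ amplifies at every lag. The profile can be taken constant at large lags, which will let us join signal blocks freely. For integers $J\ge1$ and $r\ge2$, put

$$\varepsilon_{J,r}=2\tau_J+\|G\|_1\frac{4+\ln(Jr^2)}r.$$

**Lemma V.1.** *Let $D=Jr^2$ and $\theta(d)=\min\{1,|d|/D\}$. There is a profile $\sigma$ with $\theta\le\sigma\le1$ and*

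$$\mathcal T\sigma\ge\big(\gamma_r^{1/r}-\varepsilon_{J,r}\big)\sigma.\qquad\square$$

*Proof.* Write $\tau=\tau_J$ and $\lambda=(\gamma_r/D)^{1/r}$. By (4),

$$\gamma_r^{1/r}-\|G\|_1\frac{\ln D}r\le\lambda\le\|G\|_1.$$

It suffices to obtain $\mathcal T\sigma\ge\mu\sigma$ for $\mu=\lambda-2\tau-4\|G\|_1/r$. We may assume that $\mu>0$.

Let $\tilde\rho=\max_{0\le s\le r}\lambda^{-s}\rho_s$. Then $\sup\tilde\rho\ge D$, and monotonicity gives $\tilde\rho\le\max\{\rho_0,\lambda^{-1}\mathcal T\tilde\rho\}$. The normalized profile $\rho=\tilde\rho/\sup\tilde\rho$ therefore satisfies

$$(\mathcal T\rho)(d)\ge\lambda\rho(d)\quad\text{whenever }\rho(d)>1/D. \tag{5}$$

Since $\sup\rho=1$, it follows that $\sup\mathcal T_J\rho\ge\lambda-\tau$. An increment is at most twice a peak value. By shift invariance and compactness, some centred $v\in\mathcal W(\rho)$ thus satisfies

$$\|(G^Jv)(0)\|\ge(\lambda-\tau)/2. \tag{6}$$

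Set $\sigma=\max\{\rho,\theta\}$ and fix $d\ge1$. If $\rho(d)>\theta(d)$, then (5) gives $(\mathcal T\sigma)(d)\ge\lambda\sigma(d)$. Otherwise $\rho(d)\le\theta(d)=\sigma(d)$, and by (3) it is enough to show that

$$(\mathcal T_J\sigma)(d)\ge(\mu+\tau)\theta(d). \tag{7}$$

*Long lags, $d>Jr$.* Let $a=\theta(d-J)$, so that $a\ge(1-1/r)\theta(d)$. For $-J\le k\le-1$, set

$$w(k)=-av(k),\qquad w(k+d)=av(k).$$

Within either window, increments are bounded by $a\rho\le\sigma$. Between the windows they are at most $a$, while the lag exceeds $d-J$, where $\sigma\ge a$. By Lemma IV.1, $w$ extends to a member of $\mathcal W(\sigma)$. Now (6) gives $(\mathcal T_J\sigma)(d)\ge a(\lambda-\tau)$, which implies (7).

*Short lags, $d\le Jr$.* Set $w(k)=2kv(k)/D$ for $-J\le k\le d$. On this interval, $|2k/D|\le2/r$ and all lags are at most $D$. Hence

$$\|w(k)-w(l)\|\le\frac{|k-l|}D+\frac2r\rho(k-l)\le\Big(1+\frac2r\Big)\sigma(k-l),$$

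so $w/(1+2/r)$ extends to a member of $\mathcal W(\sigma)$. For $-J\le k\le-1$,

$$w(k+d)-w(k)=2\theta(d)v(k)+\frac{2(k+d)}D\big(v(k+d)-v(k)\big).$$

The last term has norm at most $2\rho(d)/r\le2\theta(d)/r$. With (6), this gives

$$(\mathcal T_J\sigma)(d)\ge\frac{\lambda-\tau-2\|G\|_1/r}{1+2/r}\,\theta(d).$$

The numerator lies in $(0,\|G\|_1]$, so the division reduces it by at most $2\|G\|_1/r$. This proves (7). ∎

We can now characterize and compute the gain.

**Theorem V.2.** *The transport gain has the following properties.*

*(i) $\Lambda(G)=\sup\{\mu:\mathcal T\sigma\ge\mu\sigma\text{ for some nonzero profile }\sigma\}$.*

*(ii) $|\Lambda(G)-\Lambda(G')|\le\|G-G'\|_1$.*

*(iii) For $J\ge1$ and $r\ge2$, the number $\hat\Lambda=\gamma_r(G^J)^{1/r}+\tau_J$ satisfies $0\le\hat\Lambda-\Lambda(G)\le\varepsilon_{J,r}$. Computing $\gamma_r(G^J)$ takes at most $nmJr^2$ LPs, each with at most $2J$ variables.* □

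*Proof.* Part (i) follows from Lemmas IV.2 and V.1, because $\varepsilon_{J,r}$ can be made arbitrarily small. Part (ii) follows from (i) and (3). For the estimate in (iii), apply the two lemmas to $G^J$, which has no tail beyond $J$, and then use (ii).

To count the LPs, suppose that $\rho$ is constant for $|d|\ge D'\ge1$. For $d\ge D'+J-1$, the two windows in (2) are disjoint and all lags between them are at least $D'$. The LPs then do not depend on $d$. By induction, $\mathcal T_J^s\rho_0$ is constant for $|d|\ge1+s(J-1)$. Iteration $s$ therefore needs at most $nmsJ$ LPs. ∎

The signal attaining $(\mathcal T_J\sigma)(d)$ depends on $d$. A closed-loop orbit needs one signal that serves all lags.

**Proposition V.3.** *For every $0<\mu<\Lambda(G)$, there are $P\ge2$ and a $P$-periodic signal $w$ such that*

$$\omega_{Gw}(d)\ge\mu\,\omega_w(d)>0\qquad\text{for all }d\notin P\mathbb Z.\qquad\square$$

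*Proof.* Choose $\mu'\in(\mu,\Lambda(G))$. Lemma V.1 gives $D$ and a profile $\sigma\le1$ with $\mathcal T\sigma\ge\mu'\sigma$, which is positive off zero and equals $1$ for $|d|\ge D$. Choose a new $J$ for which $\tau=\tau_J\le(\mu'-\mu)/2$. For each $d\ge1$, some centred $w^d\in\mathcal W(\sigma)$ satisfies

$$\|(G^Jw^d)(d)-(G^Jw^d)(0)\|\ge(\mu+\tau)\sigma(d).$$

A suitable shift $v$ of $w^D$ satisfies $\|(G^Jv)(0)\|\ge(\mu+\tau)/2$.

Let $M=D+J$. To *place $\pm v$ at $t$* means to set $w(t+k)=\pm v(k)$ for $-J\le k\le-1$. We define $w$ on blocks as follows.

1. Place $-v$ at $M+b(M+1)$ for $b=0,\dots,M-1$.
2. Further to the right, put a translate of $w^d|_{[-J,d]}$ for each $1\le d<M^2+M$, keeping all blocks at least $D$ apart. Let $E$ be the last index used.
3. Choose an integer $a_0$ with $a_0M\ge E+M$, and place $v$ at $-aM$ for $a=0,\dots,a_0$.
4. Repeat the pattern with period $P=2a_0M$.

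Distinct blocks are at least $D$ apart, and their values differ by at most $1$. By Lemma IV.1, $w$ extends to a $P$-periodic member of $\mathcal W(\sigma)$.

We claim that $\omega_{G^Jw}(d)\ge(\mu+\tau)\sigma(d)$ for $1\le d\le P/2$. Step 2 covers $d<M^2+M$. For a larger $d$, let $b$ be its remainder modulo $M$. Then $d=M+b(M+1)+aM$ for some integer $0\le a\le a_0$. By steps 1 and 3, $G^Jw$ takes the values $\pm(G^Jv)(0)$ at two instants $d$ apart, which proves the claim.

By (3), $\omega_{Gw}(d)\ge\mu\sigma(d)\ge\mu\omega_w(d)$ on this range. Also $\omega_w(d)>0$, because $\omega_{Gw}(d)>0$. Both profiles are even and $P$-periodic, so the result follows. ∎

## VI. Quantifying the benefit of the Lipschitz constant

The threshold in [1] is $\vartheta=-\lambda_0\ln\lambda_0/(s'\varsigma)$, where $\|\bar A^k\|_2\le\varsigma\lambda_0^k$ and $0<\lambda_0<1$. The factor $s'$ converts between norms, which for the ∞-norm requires $\|Bw\|_2\le s'\|w\|$ for all $w$.

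**Proposition VI.1.** *We have $\vartheta\le1/\|G\|_1\le1/\Lambda(G)$. On a ring family, $\vartheta=O(N^{-1/2})$, whereas $1/\Lambda_N$ has a positive limit.* □

*Proof.* The inequalities follow from $\|G\|_1\le s'\varsigma/(1-\lambda_0)$, from $-\lambda_0\ln\lambda_0\le1-\lambda_0$, and from (4). Averaging $\|B_Nw\|_2^2$ over sign vectors shows that $s'$ is at least the Frobenius norm of $B_N$, which grows as $\sqrt N$. Since $\varsigma\ge1$, this bounds $\vartheta$. The limit is given by Theorem III.3. ∎

**Remark VI.2.** With only the pointwise bound $\|e(\xi)\|\le L\|\xi\|$, no threshold above $1/\|G\|_1$ is valid for all $h$, in line with [8]–[10]. Indeed, let $L>1/\|G\|_1$. Take an input block matching the signs of the first $J$ terms of a row of largest $\ell_1$ norm. Pad it with zeros and repeat it with prime period $P\ge2J$. For large $J$, the response $x=Gw$ has $\max\|x\|\ge1/L$ and $\min\|x\|\le\tau_J<1/L$. For $h=P-1$, the $P$ vectors $\xi(k)$ are then distinct and satisfy $\|w(k)\|\le L\|\xi(k)\|$. A PWA interpolant, clipped at $\pm L\|\xi\|$ and rescaled, sustains this orbit. □

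The ratio $\|G\|_1/\Lambda(G)$ thus measures what the Lipschitz constant adds to a pointwise bound. In the setting of the next result, it equals one only for special sign patterns.

**Proposition VI.3.** *Let $m=1$, and suppose that exactly one row $g$ attains $\|G\|_1$. Then $\Lambda(G)=\|G\|_1$ if and only if one of the following holds:*

*(i) the nonzero terms of $g$ all have the same sign;*

*(ii) for some $p\ge2$, the indices of the positive terms lie in one residue class modulo $p$, and those of the negative terms lie in another.* □

*Proof.* In case (i), use (4) with $z=1$. In case (ii), let the classes be $j_+$ and $j_-$, and let $\sigma$ be the indicator of $\mathbb Z\setminus p\mathbb Z$. For $d\notin p\mathbb Z$, let $w$ equal $1$ on the classes $d-j_+$ and $-j_-$, and $0$ elsewhere. It vanishes on the classes $-j_+$ and $d-j_-$. Hence $(gw)(d)-(gw)(0)=\|G\|_1$, and Lemma IV.2 applies.

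Conversely, suppose that $\Lambda(G)=\|G\|_1$ and that $g$ takes both signs. Choose nonzero profiles with $\mathcal T\sigma_\nu\ge\mu_\nu\sigma_\nu$ and $\mu_\nu\to\|G\|_1$. Normalize them by $\sigma_\nu(1)=1$, so that $\sigma_\nu(d)\le|d|$. A subsequence converges pointwise to an even subadditive function $\sigma$. For large $\nu$, $\mu_\nu$ exceeds the $\ell_1$ norms of the other rows, so the inequality holds for the row $g$ alone.

Take two nonzero terms $g_j,g_{j'}$, and put $s=j-j'$ and $a=\min\{|g_j|,|g_{j'}|\}$. In $\sum_tg_t(w(d-t)-w(-t))$, separate an amount $a$ from each of these terms and regroup the four values of $w$ involved. This gives

$$\mu_\nu\sigma_\nu(d)\le(\|G\|_1-2a)\sigma_\nu(d)+\begin{cases}2a\,\sigma_\nu(s),&g_jg_{j'}<0,\\ a\,\sigma_\nu(d+s)+a\,\sigma_\nu(d-s),&g_jg_{j'}>0.\end{cases}$$

In the limit, opposite signs give $\sigma(d)\le\sigma(s)$ for all $d$. Thus $\sigma$ is bounded and $\sigma(s)\ge1$. Equal signs make $t\mapsto\sigma(ts)$ convex and bounded on $\mathbb Z$, so $\sigma(s)=0$.

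The zeros of $\sigma$ form a subgroup $p\mathbb Z$ with $p\ne1$. If $p\ge2$, this proves (ii). If $p=0$, there is just one term of each sign, and any large modulus works. ∎

**Theorem VI.4.** *Over single-input LQR loops with $n$ states,*

$$\frac n5\le\sup\frac{\|G\|_1}{\Lambda(G)}\le2n+1.\qquad\square$$

*Proof.* A stable scalar transfer function of order at most $n$ satisfies $\|g\|_1\le(2n+1)\max_{|z|=1}|\hat g(z)|$ [20]. Applying this to each row and using (4) gives the upper bound.

The lower bound is modelled on the classical fact that singular integrals can be bounded in Hölder norms without being bounded in the supremum norm. Let $\kappa\ge16$ and $T_s=\kappa^s$. Consider the filters

$$y_s^+=y_s+(w-y_s)/T_s,\qquad s=1,\dots,n,$$

in the coordinates $x_1=\sum_s(-1)^sy_s$ and $x_s=y_s$ for $s\ge2$. The impulse response of $y_s$ is a geometric distribution with mean $T_s$. Its mass on $(\kappa^{s-1/2},\kappa^{s+1/2}]$ tends to $1$ as $\kappa\to\infty$. These intervals are disjoint, so $\|G\|_1\to n$.

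Suppose that $w$ is bounded and $\omega_w(d)\le\sqrt{|d|}$. Jensen's inequality gives $|y_s(k)-w(k)|\le\sqrt{T_s}$, and hence $|y_s(k+1)-y_s(k)|\le T_s^{-1/2}$. For $d\ge1$, use the first estimate when $T_s\le d$ and the second otherwise. The copies of $w(d)-w(0)$ alternate in sign, so

$$|x_1(d)-x_1(0)|\le\sqrt d+2\sum_{T_s\le d}\sqrt{T_s}+\sum_{T_s>d}\frac d{\sqrt{T_s}}\le\Big(1+\frac83+\frac43\Big)\sqrt d=5\sqrt d.$$

The other coordinates have increments at most $\sqrt d$. If $\mathcal T\sigma\ge\mu\sigma$ for a nonzero profile, scale it so that $\sup_{d\ge1}\sigma(d)/\sqrt d=1$. Then $\mu\sigma(d)\le5\sqrt d$, which gives $\mu\le5$. By Theorem V.2(i), $\Lambda(G)\le5$.

Finally, take this stable system as the plant and let the LQR input weight tend to infinity. Then $\bar K\to0$, the closed-loop impulse response converges to $G$ in $\ell_1$, and Theorem V.2(ii) applies. ∎

## VII. Discussion of the certificate

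### A. Using the threshold

The number $\hat\Lambda$ in Theorem V.2 depends only on $(\bar A,B)$ and can be computed before training. An additive accuracy $\epsilon\|G\|_1$ is obtained with any $J$ for which $\tau_J\le\epsilon\|G\|_1/4$ and with $r=O(\epsilon^{-1}\ln(J/\epsilon))$.

Neither MILP of [1] needs to change. The first is used to show that trajectories enter a closed invariant set $\Omega_b\subseteq\mathcal X_\infty$ containing the origin. The value $\mathcal L(e,\Omega_b)$ of the second is then compared with $1/\hat\Lambda$. If it is smaller, Theorem III.1 gives exponential convergence and bounds the offset caused by $e(0)$.

### B. Scope of the converse

For a fixed plant and $h=0$, we do not claim that $\vartheta_0^\star=1/\Lambda$. Tests exploiting a small state dimension may certify more. Theorem III.3 shows that, on a ring family, the advantage of any test using only the two MILP values vanishes as $N$ grows. It concerns the worst network with those values, so a particular network above the threshold may still be stabilizing.

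## VIII. An exactly solvable example

Consider $N\ge10$ uncoupled copies of the loop

$$x_1^+=x_2-x_3+w,\qquad x_2^+=w,\qquad x_3^+=x_2,$$

controlled by one static network. By (2), the operator $\mathcal T$ does not depend on $N$. The first row of the impulse response is $(1,1,-1)$, and the other rows are pure delays.

Let $\sigma(\pm1)=1$ and $\sigma(d)=\sqrt2$ for $|d|\ge2$. After a reflection and translation, the transport problem for the first row has unit sources at $0,1,d+2$ and unit sinks at $2,d,d+1$.

- For $d=1$, one source and one sink cancel. The remaining moves $0\to2$ and $3\to2$ cost $1+\sqrt2$.
- For $d\ge2$, every move costs at least $1$, and the move from $0$ costs $\sqrt2$. The plan $0\to d$, $1\to2$, $d+2\to d+1$ attains the resulting bound $2+\sqrt2$.

Thus $\mathcal T\sigma=(1+\sqrt2)\sigma$. Since $\rho_0\le\sigma\le\sqrt2\rho_0$, we obtain $\Lambda=1+\sqrt2$.

Now drive ten copies with the five shifts of each of the 5-periodic signals

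$$(\sqrt2,1,1,0,1)\qquad\text{and}\qquad(\sqrt2,1,0,0,1),$$

and give the other copies zero input. Both signals have increments at most $1$ at lag one and at most $\sqrt2$ at lag two. The first gives $x_1(1)-x_1(0)=1+\sqrt2$, and the second gives $x_1(1)-x_1(-1)=2+\sqrt2$. Lemma A.1 in the Appendix therefore applies with $L_0=\sqrt2-1$. Together with Theorem III.1, it shows that $\vartheta_0^\star=\sqrt2-1$.

| Quantity, for $N\ge10$ | Value | Status |
|---|---|---|
| Threshold $\vartheta$ of [1], using $s'\ge\sqrt{2N}$ | below $0.083$ | sufficient |
| $\ell_1$ small-gain threshold | $1/3$ | sufficient |
| $1/\Lambda$ | $\sqrt2-1\approx0.414$ | exact |
| Reciprocal of the peak frequency response | $1/\sqrt5\approx0.447$ | admits limit cycles |

## IX. Conclusion and Outlook

The Lipschitz constant of the approximation error restricts how the error can vary along a trajectory. The transport gain turns this restriction into a stability threshold that can be computed by linear programming. The threshold is asymptotically exact for static networks on large rings and for networks with long memory.

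Two questions remain. One is to determine the exact threshold for a fixed plant under a static network. The other is to treat the 1-norm, which the MILPs of [1] also support but for which the coordinatewise Lipschitz extension used here is unavailable.

## Appendix: Proofs of §III

*Proof of Theorem III.1.* Choose $r$ with $L^r\gamma_r<1$. For an integer $J$, define $\epsilon_0=0$ and

$$\epsilon_{i+1}=2L\|G\|_1\epsilon_i+\|\bar A^J\|+\tau_JL^{i+1}\gamma_i.$$

Fix $J$ so large that $q=L^r\gamma_r+\epsilon_r<1$.

Let $\Delta(s,K)$ be the diameter of $\{x(k):s\le k\le K\}$. Fix $0\le s\le K$ and write $\delta=\Delta(s,K)$. We claim that, for $0\le i\le r$,

$$\|x(k)-x(l)\|\le\delta\big(L^i\rho_i(k-l)+\epsilon_i\big)\qquad\text{for }k,l\in[s+i(J+h),K]. \tag{8}$$

This is immediate for $i=0$. Suppose that it holds for $i$ and that the interval for $i+1$ is nonempty. On $I=[s+i(J+h)+h,K]$, the Lipschitz bound gives

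$$\|w(k)-w(l)\|\le\delta L^{i+1}\rho_i(k-l)+\delta L\epsilon_i.$$

By Lemma IV.1, $w$ is within $\delta L\epsilon_i$ on $I$ of some $\tilde w\in\mathcal W(\delta L^{i+1}\rho_i)$. For $k,l\in[s+(i+1)(J+h),K]$,

$$x(k)-x(l)=\bar A^J\big(x(k-J)-x(l-J)\big)+(G^Jw)(k)-(G^Jw)(l).$$

Only values of $w$ on $I$ appear here. The first term is at most $\|\bar A^J\|\delta$. Replacing $w$ by $\tilde w$ changes the rest by at most $2\|G\|_1\delta L\epsilon_i$. By (3), the increment of $G^J\tilde w$ is at most $\delta L^{i+1}(\rho_{i+1}(k-l)+\tau_J\gamma_i)$. Adding these bounds proves (8).

Put $H=r(J+h)$. Then $\Delta(s+H,K)\le q\,\Delta(s,K)$ whenever $K\ge s+H$. Since $\Delta(0,K)\le\Delta(0,H)+\Delta(H,K)$, we obtain

$$\Delta(tH,K)\le\frac{q^t}{1-q}\Delta(0,H)\qquad\text{for all integers }t\ge0,\ K\ge tH.$$

The trajectory therefore converges geometrically to some $x^*\in\mathcal S$, and

$$x^*=\hat G(1)\,e\big(\mathrm{col}(x^*,\dots,x^*)\big).$$

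By (4), $L\|\hat G(1)\|<1$. Hence this equation has at most one solution in $\mathcal S$, and the stated bound on $\|x^*\|$ holds. Finally,

$$\Delta(0,H)\le2\max\{1,\|\bar A\|+L\|B\|\}^H\max_{-h\le l\le0}\|x(l)-x^*\|,$$

which gives the exponential estimate. ∎

The converse rests on an interpolation lemma.

**Lemma A.1.** *Let $w$ be $P$-periodic with $P\ge2$, and let $x=Gw$. Suppose that $\xi(0),\dots,\xi(P-1)$ are distinct and that $\|w(k)-w(l)\|\le L_0\|\xi(k)-\xi(l)\|$ for all $k,l$. Then every $L>L_0$ admits limit cycles.* □

*Proof.* Coordinatewise McShane extension, followed by clipping, gives a bounded $L_0$-Lipschitz map $\tilde e$ with $\tilde e(\xi(k))=w(k)$. By Brouwer's theorem, some $w^*$ satisfies $w^*=\tilde e(\xi^*)$, where $\xi^*$ consists of $h+1$ copies of $\hat G(1)w^*$. The point $\xi^*$ is an equilibrium of (1) with error $\tilde e$, so it is not on the periodic orbit.

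Subtract $(\xi^*,w^*)$ from the orbit and from the equilibrium. By linearity, the translated orbit still satisfies $x^+=\bar Ax+Bw$. We obtain $P+1$ pairs $(\xi_\nu,w_\nu)$, including $(0,0)$, that satisfy the $L_0$-Lipschitz inequalities. Define

$$\delta=\frac{L-L_0}{2L}\min_{\nu\ne\nu'}\|\xi_\nu-\xi_{\nu'}\|,\qquad f_c(\xi)=\min_\nu\Big\{(w_\nu)_c+L\max\{\|\xi-\xi_\nu\|-\delta,0\}\Big\}.$$

The map $f$ is PWA and $L$-Lipschitz. It equals $w_\nu$ on the $\delta$-ball about $\xi_\nu$, because there every other term in the minimum is at least

$$(w_{\nu'})_c+L\big(\|\xi_\nu-\xi_{\nu'}\|-2\delta\big)\ge(w_{\nu'})_c+L_0\|\xi_\nu-\xi_{\nu'}\|\ge(w_\nu)_c.$$

Let $R=2\max_\nu\|\xi_\nu\|+\delta$, and clip each $f_c$ at $\pm L\max\{R-\|\xi\|,0\}$. The result $\bar f$ is still PWA and $L$-Lipschitz, and it vanishes for $\|\xi\|\ge R$. It is unchanged on the $\delta$-balls, since $\|w_\nu\|\le L_0\|\xi_\nu\|$.

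Set $e(\xi)=t\bar f(\xi/t)$. For small $t>0$, its support lies in the interior of $\mathcal X_\infty^{h+1}$, and the first two requirements of Definition III.2 hold. The scaled orbit solves (1). Near that orbit $e$ is locally constant, so state deviations evolve by $\bar A$ and the orbit is locally exponentially stable.

Extend $u_{\rm MPC}$ to $\mathbb R^n$ by composing it with the Euclidean projection onto $\mathcal X$, which is PWA. Every continuous PWA map on Euclidean space is computed by a ReLU network [21, Th. 2.1], so $u_{\rm MPC}+e$ is the required network. ∎

*Proof of Theorem III.3.* The lower bounds on the thresholds follow from Theorem III.1.

(i) Choose $\mu\in(1/L,\Lambda(G))$, and take $w$ and $P$ from Proposition V.3. For $h\ge P-1$, the memory contains a full period of $x=Gw$. Hence

$$\|\xi(k)-\xi(l)\|=\omega_x(k-l)\ge\mu\|w(k)-w(l)\|.$$

The left side is positive unless $P$ divides $k-l$. Apply Lemma A.1 with $L_0=1/\mu$.

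(ii) The impulse response of the ring is $G^{(N)}_j=\sum_s\Pi_N^s\otimes G_{j,s}$. Here the $G_{j,s}$ are the Fourier coefficients of $(zI-\bar A(\phi))^{-1}B(\phi)$, with $B(\phi)$ defined like $\bar A(\phi)$. This function is smooth on the torus, so

$$\eta_S=\sum_{|s|>S}\sum_j\|G_{j,s}\|\longrightarrow0\qquad\text{as }S\to\infty.$$

Let $F_S$ be the impulse response with terms $[G_{j,-S}\ \cdots\ G_{j,S}]$. For $N\ge2S+1$, discard the terms with $|s|>S$ from $G^{(N)}$. Each site then responds to its $2S+1$ nearest inputs through $F_S$, so the truncated ring and $F_S$ have the same operator $\mathcal T$. By Theorem V.2(ii),

$$|\Lambda_N-\Lambda(F_S)|\le\eta_S.$$

Thus $\Lambda_N$ converges to a limit with $|\Lambda_\infty-\Lambda(F_S)|\le\eta_S$. The limit is positive, because $\Lambda(F_S)$ is nondecreasing in $S$ and eventually positive by (4).

Choose $\mu\in(1/L,\Lambda_\infty)$, and then $S$ with $\mu+2\eta_S<\Lambda_\infty$. Apply Proposition V.3 to $F_S$ with $\mu+\eta_S$ in place of $\mu$, obtaining $w$ and $P$. For $N\ge P(2S+1)$, select $P$ disjoint arcs of $2S+1$ sites. Drive arc $\nu$ by $w(k-\nu)$, for $\nu=0,\dots,P-1$, and give all other sites zero input. Call the full input $W$, and let $X=G^{(N)}W$.

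All shifts of $w$ are present at each instant, so $\|W(k)-W(l)\|=\omega_w(k-l)$. Looking at the centres of the arcs and using (3),

$$\|X(k)-X(l)\|\ge\omega_{F_Sw}(k-l)-\eta_S\,\omega_w(k-l)\ge\mu\|W(k)-W(l)\|.$$

This is positive unless $P$ divides $k-l$. Lemma A.1 applies with $h=0$ and $L_0=1/\mu$. ∎

## References

[1] F. Fabiani and P. J. Goulart, "Reliably-stabilizing piecewise-affine neural network controllers," arXiv:2111.07183, 2021.

[2] A. Bemporad, M. Morari, V. Dua and E. N. Pistikopoulos, "The explicit linear quadratic regulator for constrained systems," *Automatica*, 2002.

[3] B. Karg and S. Lucia, "Efficient representation and approximation of model predictive control laws via deep learning," *IEEE Trans. Cybern.*, 2020.

[4] X. Li and K. You, "ReLU networks for model predictive control: Network complexity and performance guarantees," arXiv:2601.16764, 2026.

[5] Y.-S. Wang, T.-W. Weng and L. Daniel, "Verification of neural network control policy under persistent adversarial perturbation," arXiv:1908.06353, 2019.

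[6] R. Schwan, C. N. Jones and D. Kuhn, "Stability verification of neural network controllers using mixed-integer programming," *IEEE Trans. Autom. Control*, 2023.

[7] H. Yin, P. Seiler and M. Arcak, "Stability analysis using quadratic constraints for systems with neural network controllers," *IEEE Trans. Autom. Control*, 2022.

[8] M. A. Dahleh and Y. Ohta, "A necessary and sufficient condition for robust BIBO stability," *Syst. Control Lett.*, 1988.

[9] M. Khammash and J. B. Pearson, "Performance robustness of discrete-time systems with structured uncertainty," *IEEE Trans. Autom. Control*, 1991.

[10] M. A. Dahleh and I. J. Diaz-Bobillo, *Control of Uncertain Systems: A Linear Programming Approach*. Prentice Hall, 1995.

[11] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM J. Control*, 1968.

[12] P. Seiler and J. Carrasco, "Construction of periodic counterexamples to the discrete-time Kalman conjecture," arXiv:2009.02468, 2020.

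[13] A. Kharitenko and C. W. Scherer, "On the exactness of a stability test for Lur'e systems with slope-restricted nonlinearities," arXiv:2210.14992, 2022.

[14] A. Kharitenko, "Existence of stable Lur'e systems for which the O'Shea-Zames-Falb stability test fails," arXiv:2607.23599, 2026.

[15] N. Ferns, P. Panangaden and D. Precup, "Metrics for finite Markov decision processes," *Proc. UAI*, 2004.

[16] Y. Ollivier, "Ricci curvature of Markov chains on metric spaces," *J. Funct. Anal.*, 2009.

[17] B. Lemmens and R. Nussbaum, *Nonlinear Perron–Frobenius Theory*. Cambridge University Press, 2012.

[18] B. Bamieh, F. Paganini and M. A. Dahleh, "Distributed control of spatially invariant systems," *IEEE Trans. Autom. Control*, 2002.

[19] E. J. McShane, "Extension of range of functions," *Bull. Amer. Math. Soc.*, 1934.

[20] S. Boyd and J. Doyle, "Comparison of peak and RMS gains for discrete-time systems," *Syst. Control Lett.*, 1987.

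[21] R. Arora, A. Basu, P. Mianjy and A. Mukherjee, "Understanding deep neural networks with rectified linear units," *Proc. ICLR*, 2018.
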